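# A Short Proof of Consistency and a Corrected Central Limit Theorem for Dynamical Generalized Wendland Models on Product Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Faouzi, Porcu and Bevilacqua (2022) consider a Gaussian field with a dynamical generalized Wendland ($\mathcal{DGW}$) covariance, observed at all combinations of $n$ sites and $m$ times in a bounded domain. Their main theorem concerns the likelihood estimator of the microergodic parameter, computed with arbitrary fixed scale parameters. It states that this estimator is strongly consistent and asymptotically normal around the true value. We work under their assumptions, namely a valid covariance with known shape parameters in an admissible range, but in any spatial dimension.

We prove the consistency statement in full, by comparing the covariance matrix with one Kronecker product. The normality statement is false as printed, because misspecified scales can produce a bias that is not negligible. We disprove it, and we show that the stated normal limit holds when the estimator is centered at its expectation.

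**Key words and phrases:** Bias, fixed-domain asymptotics, generalized Wendland covariance, Kronecker product, maximum likelihood.

## 1. Introduction

### 1.1. Context

Under fixed-domain asymptotics, one can often estimate a combination of variance and scale by maximum likelihood (ML) while holding the scale at a wrong value. For the Matérn model in dimension at most three, Zhang (2004) proved consistency through the equivalence of Gaussian measures. Du, Zhang and Mandrekar (2009) and Wang and Loh (2011) obtained normal limits, and Kaufman and Shaby (2013) allowed the scale to be estimated. Bevilacqua et al. (2019) treated the generalized Wendland ($\mathcal{GW}$) model.

Faouzi, Porcu and Bevilacqua (2022), abbreviated FPB below, turned to the space-time $\mathcal{DGW}$ family of Porcu, Bevilacqua and Genton (2020). This family has variance $\sigma^2$, spatial scale $\beta$, temporal scale $\gamma$, and shape parameters $\kappa,\delta,\lambda,\mu$. Put
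$$\theta=\frac{\sigma^2}{\gamma^\delta\beta^{2\kappa+1}},$$
and let $\hat\theta_{nm}(\beta,\gamma)$ be its ML estimator when the scales are held at $(\beta,\gamma)$. For spatial dimension $d=1,2$, admissible known shape parameters, and arbitrary $\beta,\gamma$, Theorem 3 of FPB asserts that, as $n,m\to\infty$,
$$\hat\theta_{nm}(\beta,\gamma)\xrightarrow{a.s.}\theta_0, \tag{1.1}$$
$$\sqrt{nm}\,\{\hat\theta_{nm}(\beta,\gamma)-\theta_0\}\xrightarrow{\mathcal D}\mathcal N(0,2\theta_0^2). \tag{1.2}$$
As outlined in their main text, the argument passes from a spectral expansion with remainder terms to the equivalence of Gaussian measures that share the value of $\theta$. Faouzi, Furrer and Porcu (2023) refer to the same argument for a tapered model. We know of no other proof. The general theory of Castruccio (2026a,b) requires the spectral density to decay at the same rate in every direction, which is not the case here.

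The closest precedents for our approach concern separable covariances on lattices. Ying (1993) showed that all the parameters of the Ornstein–Uhlenbeck sheet can be estimated consistently. For a product of Matérn covariances, Loh (2005) used the Kronecker structure to evaluate the mean of the likelihood's quadratic form at wrong scales.

### 1.2. Our contribution

The $\mathcal{DGW}$ covariance is not separable, but its spectral density is asymptotic to a product when both frequencies are large. This first-order fact and an upper bound give the following results, for product designs and under Condition (H) of Section 2.3, which covers the assumptions of FPB.

1. Statement (1.1) holds in every dimension, and uniformly over compact sets of scales.
2. Statement (1.2) holds if the centering $\theta_0$ is replaced by $\mathbb E\hat\theta_{nm}(\beta,\gamma)$.
3. Statement (1.2), as asserted for arbitrary scales, is false.

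Thus we do not prove the whole theorem as printed. We prove its first half at full strength, and we refute and correct its second half.

The proof needs no equivalence of measures and no remainder estimates for the space-time spectrum. It uses no result of FPB. Apart from textbook analysis and probability, it relies on two one-variable facts about hypergeometric functions.

Section 2 fixes the setting and states those facts. Section 3 gives the spectral and matrix comparisons. Section 4 contains the limit theorem, Section 5 the counterexample, and Section 6 some closing remarks. Complete proofs are in the Supplementary Material (SM), which follows Section 6.

## 2. Background Material

### 2.1. Preliminaries and notation

Let $D\subset\mathbb R^d$ and $\mathcal T\subset\mathbb R$ be bounded. For each pair $(n,m)$, choose distinct sites $\boldsymbol s_1,\dots,\boldsymbol s_n\in D$ and distinct times $t_1,\dots,t_m\in\mathcal T$. The *product design* consists of the $N=nm$ points $(\boldsymbol s_i,t_k)$. The designs need not be nested or become dense. By $n,m\to\infty$ we mean $\min(n,m)\to\infty$.

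The positive constants $c,C$ may change between occurrences, but never depend on $n$, $m$ or the design. We write $A\preceq A'$ when $A'-A$ is positive semidefinite.

For an integrable function $g(\boldsymbol\omega,\tau)$ that is even in each argument, let $\Sigma[g]$ be the real symmetric $N\times N$ matrix with entries
$$\iint e^{\mathrm i\boldsymbol\omega^\top(\boldsymbol s_i-\boldsymbol s_j)+\mathrm i\tau(t_k-t_l)}g(\boldsymbol\omega,\tau)\,\mathrm d\boldsymbol\omega\,\mathrm d\tau .$$
If $g$ is a spectral density, this is the covariance matrix of the observations. Two properties are immediate:

- If $g\le g'$, then $\Sigma[g]\preceq\Sigma[g']$.
- If $g$ is a function of $\boldsymbol\omega$ times a function of $\tau$, then $\Sigma[g]$ is the Kronecker product of the corresponding spatial and temporal matrices.

### 2.2. The $\mathcal{GW}$ class and hypergeometric tails

Let $\kappa\ge0$ and $\eta=(d+1)/2+\kappa$, and let $B$ be the beta function. The $\mathcal{GW}$ correlation $\varphi$ vanishes for $r\ge1$. For $0\le r<1$, it equals $(1-r)^\mu$ if $\kappa=0$, and otherwise
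$$\varphi(r)=\frac1{B(2\kappa,\mu+1)}\int_r^1u(u^2-r^2)^{\kappa-1}(1-u)^\mu\,\mathrm du .$$
We use the following published results.

**(F1)** (Zastavnyi (2006); Bevilacqua et al. (2019, Section 2).) For $\mu\ge\eta$, there is a constant $L>0$ such that the spectral density of $\varphi(\|\cdot\|)$ on $\mathbb R^d$ is
$$\hat\varphi(z)=L\;{}_1F_2\Big(\eta;\ \eta+\frac\mu2,\ \eta+\frac{\mu+1}2;\ -\frac{z^2}4\Big),\qquad z=\|\boldsymbol\omega\|.$$

**(F2)** (Leading terms of the expansion in Olver et al. (2010, Section 16.11(ii)).) Let $a_1,\dots,a_q,b_1,\dots,b_{q+1}$ be positive. Suppose that $a_1$ is smaller than all the others, and that no two $a_j$ differ by an integer. Then, as $z\to\infty$,
$${}_qF_{q+1}\big(\boldsymbol a;\boldsymbol b;-z^2/4\big)=\{c_0+o(1)\}z^{-2a_1}+O\big(z^{1/2+\sum a_j-\sum b_j}\big),$$
where
$$c_0=4^{a_1}\prod_{j=2}^q\frac{\Gamma(a_j-a_1)}{\Gamma(a_j)}\prod_{j=1}^{q+1}\frac{\Gamma(b_j)}{\Gamma(b_j-a_1)}>0 .$$

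### 2.3. The $\mathcal{DGW}$ family

Set
$$h(t)=\frac1{1+|t|^\delta},\qquad K(r,t)=h(t)^\lambda\,\varphi\Big(\frac r{h(t)}\Big).$$
The $\mathcal{DGW}$ covariance at distance $r$ and time lag $t$ is $\sigma^2K(r/\beta,t/\gamma)$. The shape parameters are fixed and known, and we assume the following.

**Condition (H).** We have $d\ge1$, $\kappa\ge0$, $0<\delta<2$, $\lambda>2\kappa+3$ and $\mu>\eta+1+\delta$, and $K$ defines a covariance function on $\mathbb R^d\times\mathbb R$.

FPB also take $K$ to be a covariance and $\lambda>2\kappa+3$. They require $\mu>\eta+1+\alpha$ with $\alpha>\kappa_1(\delta)$. Here $\kappa_1(\delta)$ is Kuttner's threshold: $(1-|t|^\delta)_+^\nu$ is positive definite on $\mathbb R$ exactly when $\nu\ge\kappa_1(\delta)$. The threshold is finite only for $\delta<2$, and it satisfies $\kappa_1(\delta)\ge\delta$ and $\kappa_1(1)=1$ (Kuttner (1944); see Gneiting, Konis and Richards (2001)). Their assumptions therefore imply (H).

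These assumptions can be met for every $\delta\in(0,2)$. Take $d\le2$, $\kappa=0$, $\lambda=4$ and $\mu\ge4+\kappa_1(\delta)$. A beta integral gives
$$K(r,t)=\frac1{B(4,\mu-3)}\int_0^1(y-r)_+^3\,(1-y-y|t|^\delta)_+^{\mu-4}\,\mathrm dy. \tag{2.1}$$
The first factor of the integrand is positive definite in space (Askey (1973)) and the second in time, so $K$ is a covariance.

## 3. Preliminary Results

### 3.1. Tails of the $\mathcal{DGW}$ spectral density

Define the integrable weights
$$w_S(\boldsymbol\omega)=(1+\|\boldsymbol\omega\|)^{-2\eta},\qquad w_T(\tau)=\min\{|\tau|^{\delta/2-1},|\tau|^{-1-\delta}\},$$
and put $w(\boldsymbol\omega,\tau)=w_S(\boldsymbol\omega)w_T(\tau)$. The pole of $w_T$ at zero allows for long memory in time. We ignore the null set $\{\tau=0\}$. Throughout, $\Theta$ is a compact subset of $(0,\infty)^2$.

**Theorem 1.** *Assume (H) and fix $\theta>0$. The $\mathcal{DGW}$ covariance with scales $(\beta,\gamma)$ and variance $\theta\gamma^\delta\beta^{2\kappa+1}$ has a spectral density $f_{\beta,\gamma}$. Uniformly for $(\beta,\gamma)\in\Theta$,*
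$$0\le f_{\beta,\gamma}\le Cw,\qquad\text{and}\qquad \frac{f_{\beta,\gamma}}{w}\to c_*\theta\quad\text{as }\min(\|\boldsymbol\omega\|,|\tau|)\to\infty,$$
*where $c_*>0$ depends only on $d$ and the shape parameters.*

The proof, in Section A of the SM, writes the density as an integral of products and applies dominated convergence. The product form of the tail already appears in Theorem 1 of FPB. Positive mixtures such as (2.1) underlie the construction of Porcu, Bevilacqua and Genton (2020). We allow a signed mixture, which covers the whole range (H).

### 3.2. Comparison with a Kronecker product

Let $\boldsymbol e(\boldsymbol\omega)=(e^{\mathrm i\boldsymbol\omega^\top\boldsymbol s_j})_{j\le n}$. For $M>0$, put
$$U=\int_{\mathbb R^d}\boldsymbol e\boldsymbol e^*w_S\,\mathrm d\boldsymbol\omega,\qquad U_M=\int_{\|\boldsymbol\omega\|\le M}\boldsymbol e\boldsymbol e^*w_S\,\mathrm d\boldsymbol\omega .$$
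Define $V$ and $V_M$ in the same way from the times and $w_T$. Distinct exponentials are linearly independent, so $U$, $V$ and $W=\Sigma[w]=U\otimes V$ are positive definite.

**Lemma 1.** *For every $M>0$, there is a constant $C_M$ such that, for all designs in $D\times\mathcal T$,*
$$U\preceq C_M(U-U_M),\qquad \operatorname{tr}(U^{-1}U_M)\le C_M .$$
*The same bounds hold for $V$ and $V_M$.*

This is a form of the classical principle that low frequencies matter little on a bounded domain; see Ibragimov and Rozanov (1978, Chapter III) and Stein (1993, 1999).

**Theorem 2.** *Assume (H) and fix $\theta>0$. For $i=0,1$, let $\Sigma_i=\Sigma[f_{\beta_i,\gamma_i}]$, with $(\beta_i,\gamma_i)\in\Theta$. Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_0$. Then:*

1. *$cW\preceq\Sigma_i\preceq CW$. In particular, $\Sigma_i$ is invertible.*
2. *For each $\varepsilon\in(0,1]$, there is a positive definite matrix $G\preceq CW$, the same for all scales in $\Theta$, such that*
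$$-G\preceq\Sigma_0-\Sigma_1\preceq G,\qquad\operatorname{tr}(W^{-1}G)\le\varepsilon N+C_\varepsilon(n+m).$$
3. *$0<\ell_j\le C$, and $N^{-1}\sum_j|\ell_j-1|\to0$ as $n,m\to\infty$.*

*The constants are uniform over $\Theta$ and over designs, and only $C_\varepsilon$ depends on $\varepsilon$.*

Both results are proved in Section B of the SM.

## 4. ML for the $\mathcal{DGW}$ Family

Let $\boldsymbol Z$ be the vector of the $N$ observations, and let $R(\beta,\gamma)$ be the $\mathcal{DGW}$ correlation matrix of the design. Maximizing the Gaussian likelihood over $\sigma^2$ gives
$$\hat\theta_{nm}(\beta,\gamma)=\frac{\boldsymbol Z^\top R(\beta,\gamma)^{-1}\boldsymbol Z}{N\gamma^\delta\beta^{2\kappa+1}} .$$

**Theorem 3.** *Assume (H). Let a zero mean Gaussian field with $\mathcal{DGW}$ parameters $(\sigma_0^2,\beta_0,\gamma_0)$ be observed on product designs in $D\times\mathcal T$, and put $\theta_0=\sigma_0^2/(\gamma_0^\delta\beta_0^{2\kappa+1})$. For arbitrary $\beta,\gamma>0$, the following hold as $n,m\to\infty$.*

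1. *$\hat\theta_{nm}(\beta,\gamma)\to\theta_0$ almost surely.*
2. *$\sqrt{nm}\,\{\hat\theta_{nm}(\beta,\gamma)-\mathbb E\hat\theta_{nm}(\beta,\gamma)\}\xrightarrow{\mathcal D}\mathcal N(0,2\theta_0^2)$. Hence (1.2) holds along a sequence of designs if and only if*
$$\sqrt{nm}\,\{\mathbb E\hat\theta_{nm}(\beta,\gamma)-\theta_0\}\to0 . \tag{4.1}$$
3. *Almost surely, the convergence in Point 1 is uniform over $(\beta,\gamma)\in\Theta$.*

The proof is in Section C of the SM. It starts from the standard reduction to weighted chi-squared variables, used for example by Wang and Loh (2011).

At the true scales the estimator is unbiased, so (1.2) holds there. By Point 3, consistency persists when the scales are replaced by any estimators with values in $\Theta$, including the ML estimators over $\Theta$. FPB left this case open because their approach called for a monotonicity property, which is not needed here.

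## 5. Bias under Misspecified Scales

Consider two $\mathcal{DGW}$ models with scales $(\beta_0,\gamma_0)$ and $(\beta_1,\gamma_1)$ and a common value of $\theta$. Let
$$\Delta_{01}=\frac{\mathbb E_0\hat\theta_{nm}(\beta_1,\gamma_1)}\theta-1,\qquad\Delta_{10}=\frac{\mathbb E_1\hat\theta_{nm}(\beta_0,\gamma_0)}\theta-1$$
be the relative biases when one model is true and the other supplies the scales. Write
$$J(x)=x+x^{-1}-2,\qquad J_\beta=J\big((\beta_0/\beta_1)^{2\kappa+1}\big),\qquad J_\gamma=J\big((\gamma_0/\gamma_1)^\delta\big).$$
Note that $J(x)>0$ for positive $x\ne1$.

**Theorem 4.** *Assume (H), and consider product designs in $D\times\mathcal T$.*

1. *If $\beta_0=\beta_1$, then $\Delta_{01}+\Delta_{10}\ge J_\gamma/m$. If $\gamma_0=\gamma_1$, then $\Delta_{01}+\Delta_{10}\ge J_\beta/n$. Both bounds hold for all $n$ and $m$.*
2. *If $\beta_0\ne\beta_1$ and $\gamma_0\ne\gamma_1$, then*
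$$\liminf_{n,m\to\infty}\sqrt{nm}\,(\Delta_{01}+\Delta_{10})\ge\sqrt{J_\beta J_\gamma}>0 .$$
*In this case, along every sequence of product designs with $n,m\to\infty$, statement (1.2) fails for at least one of the two choices of the true model.*

The proof is in Section D of the SM.

Point 1 already gives a counterexample. Take $d=2$, $\kappa=0$, $\delta=1$, $\lambda=4$ and $\mu=5$. By (2.1), these values satisfy the assumptions of FPB. Let $\beta_0=\beta_1$, $\gamma_0=2\gamma_1$ and $n=m$. Then $\sqrt{nm}\,(\Delta_{01}+\Delta_{10})\ge1/2$ on every design, including regular grids. So (4.1) cannot hold for both choices of the true model, although (1.2) is asserted for both.

A common value of $\theta$ does not make the Gaussian measures equivalent either. Let $D$ be infinite, $\beta_0=\beta_1$ and $\gamma_0\ne\gamma_1$, so that $\sigma_0^2\ne\sigma_1^2$. At a single time, the two models have the same correlation function. The ML estimator of the variance from $n$ sites at that time has law $\sigma_i^2\chi^2_n/n$ under model $i$, and converges almost surely to $\sigma_i^2$. The two measures are therefore orthogonal.

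These findings do not conflict with Table 1 of FPB, which uses either the true scales or estimated ones.

## 6. Conclusion

Under (H), two $\mathcal{DGW}$ covariance matrices on a product design with the same $\theta$ have relative eigenvalues that are bounded and close to one on average. This gives consistency and the centered normal limit. However, a wrong temporal scale keeps at least about $n$ eigenvalues away from one, and a wrong spatial scale does so for at least about $m$. Since $\max(n,m)\ge\sqrt{nm}$, these eigenvalues matter on the scale of the central limit theorem.

We have not determined the exact order of the bias, or the limit law when the scales are estimated. The prediction results of FPB are not examined here.

## Supplementary Material

### A. Proof of Theorem 1

We first treat $\sigma=\beta=\gamma=1$. Put $\Lambda=\lambda+d$ and $p=\Lambda-2\eta=\lambda-2\kappa-1>2$. By (H), we can choose $\nu$ such that
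$$\delta<\nu<\mu-\eta-1,\qquad p+\nu\notin\mathbb Z .$$

*The spatial factor.* Write the series in (F1) as $\hat\varphi(z)=\sum_jA_jz^{2j}$, and define the entire function
$$\psi(z)=\sum_{j\ge0}\frac{A_jz^{2j}}{B(\Lambda+2j,\nu+1)} .$$
Termwise integration gives, for $0<h\le1$,
$$h^\Lambda\hat\varphi(hz)=\int_0^1y^{\Lambda-1}\psi(yz)\,(1-y/h)_+^\nu\,\mathrm dy. \tag{A.1}$$
With $h=h(t)$, the left side is the spatial spectral density of $K(\cdot,t)$.

In Pochhammer notation, $B(\Lambda+2j,\nu+1)=B(\Lambda,\nu+1)(\Lambda)_{2j}/(\Lambda+\nu+1)_{2j}$ and $(x)_{2j}=4^j(x/2)_j((x+1)/2)_j$. Hence $\psi$ is a positive multiple of
$${}_3F_4\Big(\eta,\frac{\Lambda+\nu+1}2,\frac{\Lambda+\nu+2}2;\ \eta+\frac\mu2,\eta+\frac{\mu+1}2,\frac\Lambda2,\frac{\Lambda+1}2;\ -\frac{z^2}4\Big).$$
Fact (F2) applies because $p>0$ and $p+\nu\notin\mathbb Z$. The exponent in its $O$-term is $\nu+1-\eta-\mu<-2\eta$. Therefore
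$$z^{2\eta}\psi(z)\to c_1>0\quad(z\to\infty),\qquad|\psi(z)|\le C(1+z)^{-2\eta}. \tag{A.2}$$

*The temporal factor.* Let $k(t)=(1-|t|^\delta)_+^\nu$, with Fourier transform
$$\hat k(\tau)=\frac1\pi\,\Re\int_0^1(1-t^\delta)^\nu e^{\mathrm i\tau t}\,\mathrm dt .$$
We find its tail by the classical endpoint calculation (cf. Erdélyi (1956)). For $0\le\Re t\le1$ and $\Im t>0$, the number $1-t^\delta$ lies in the open lower half-plane, so its principal power is analytic. For $\tau>0$, Cauchy's theorem on this half-strip turns the integral into
$$\mathrm i\int_0^\infty\{1-(\mathrm ix)^\delta\}^\nu e^{-\tau x}\,\mathrm dx-\mathrm ie^{\mathrm i\tau}\int_0^\infty\{1-(1+\mathrm ix)^\delta\}^\nu e^{-\tau x}\,\mathrm dx .$$
The second term is $O(\tau^{-1-\nu})$ as $\tau\to\infty$, because $|1-(1+\mathrm ix)^\delta|\le C(x+x^2)$.

In the first term, $\Re[\mathrm i\{1-(\mathrm ix)^\delta\}^\nu]$ has polynomial growth and is asymptotic to $\nu\sin(\pi\delta/2)x^\delta$ as $x\to0$. After the substitution $x=u/\tau$, dominated convergence shows that the real part of this term is asymptotic to $\nu\sin(\pi\delta/2)\Gamma(1+\delta)\tau^{-1-\delta}$. Since $\nu>\delta$, and $\hat k$ is even and bounded,
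$$|\tau|^{1+\delta}\hat k(\tau)\to c_2>0\quad(|\tau|\to\infty),\qquad|\hat k(\tau)|\le C(1+|\tau|)^{-1-\delta}\le Cw_T(\tau). \tag{A.3}$$

*The mixture.* Put $v_y=\{y/(1-y)\}^{1/\delta}$, so that $(1-y/h(t))_+^\nu=(1-y)^\nu k(v_yt)$. Define
$$f(\boldsymbol\omega,\tau)=\int_0^1y^{\Lambda-1}(1-y)^\nu\,\psi(y\|\boldsymbol\omega\|)\,v_y^{-1}\hat k(\tau/v_y)\,\mathrm dy. \tag{A.4}$$
By (A.2) and (A.3),
$$|\psi(y\|\boldsymbol\omega\|)|\le Cy^{-2\eta}w_S(\boldsymbol\omega),\qquad v_y^{-1}|\hat k(\tau/v_y)|\le C\big(v_y^{-\delta/2}+v_y^\delta\big)w_T(\tau).$$
So the integrand of (A.4), divided by $w$, is bounded in absolute value by
$$Cy^{p-1}(1-y)^\nu\Big\{\Big(\frac{1-y}y\Big)^{1/2}+\frac y{1-y}\Big\}, \tag{A.5}$$
which is integrable on $(0,1)$. In particular, $|f|\le Cw$.

Fubini's theorem, Fourier inversion for $k$, and (A.1) give
$$\int e^{\mathrm i\tau t}f(\boldsymbol\omega,\tau)\,\mathrm d\tau=h(t)^\Lambda\hat\varphi\big(h(t)\|\boldsymbol\omega\|\big).$$
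Thus $f$ is the spectral density of $K$. It is continuous off $\{\tau=0\}$, and it is nonnegative by (H) and Bochner's theorem. As $\min(\|\boldsymbol\omega\|,|\tau|)\to\infty$, dominated convergence yields
$$\frac fw\to c_1c_2\int_0^1y^{p-1}(1-y)^\nu v_y^\delta\,\mathrm dy=c_1c_2B(p+1,\nu)=:c_* .$$

*General scales.* We have $f_{\beta,\gamma}(\boldsymbol\omega,\tau)=\theta\beta^{2\eta}\gamma^{1+\delta}f(\beta\boldsymbol\omega,\gamma\tau)$. The ratios $\beta^{2\eta}w_S(\beta\boldsymbol\omega)/w_S(\boldsymbol\omega)$ and $\gamma^{1+\delta}w_T(\gamma\tau)/w_T(\tau)$ are bounded and tend to one at infinity, uniformly over $\Theta$. The theorem follows. ∎

### B. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* We claim that there is a constant $C'$ such that every finite sum $P(\boldsymbol\omega)=\sum_ju_je^{\mathrm i\boldsymbol\omega^\top\boldsymbol s_j}$, with $u_j\in\mathbb C$ and $\boldsymbol s_j\in D$, satisfies
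$$\sup_{\|\boldsymbol\omega\|\le M}|P|^2\le C'\int_{\|\boldsymbol\omega\|>M}|P|^2w_S. \tag{B.1}$$
Otherwise there are such sums $P_l$ for which the supremum equals one and the integral tends to zero. Then $\int_{\mathbb R^d}|P_l|^2w_S$ is bounded.

Fix a smooth, compactly supported function $\chi$ that equals one on $D$. For $\boldsymbol\zeta\in\mathbb C^d$, write
$$\chi(\boldsymbol s)e^{\mathrm i\boldsymbol\zeta^\top\boldsymbol s}=\int e^{\mathrm i\boldsymbol\omega^\top\boldsymbol s}g_{\boldsymbol\zeta}(\boldsymbol\omega)\,\mathrm d\boldsymbol\omega .$$
The function $g_{\boldsymbol\zeta}$ decays faster than any power, uniformly for bounded $\boldsymbol\zeta$. Since $P_l(\boldsymbol\zeta)=\int P_lg_{\boldsymbol\zeta}$, we have
$$|P_l(\boldsymbol\zeta)|^2\le\int|P_l|^2w_S\ \int\frac{|g_{\boldsymbol\zeta}|^2}{w_S},$$
so the $P_l$ are locally uniformly bounded on $\mathbb C^d$. By Montel's theorem, a subsequence converges locally uniformly to an entire function. By Fatou's lemma, the limit vanishes at all real points outside the ball, and hence identically. Yet its modulus has supremum one on the ball. This contradiction proves (B.1).

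In matrix form, (B.1) says that
$$\boldsymbol e\boldsymbol e^*\preceq C'(U-U_M)\preceq C'U\qquad\text{for }\|\boldsymbol\omega\|\le M .$$
Integrating the first inequality against $w_S$ over the ball gives $U_M\preceq C'\|w_S\|_1(U-U_M)$. Since $\boldsymbol e\boldsymbol e^*$ has rank one, the bound $\boldsymbol e\boldsymbol e^*\preceq C'U$ gives $\operatorname{tr}(U^{-1}\boldsymbol e\boldsymbol e^*)\le C'$. This integrates to $\operatorname{tr}(U^{-1}U_M)\le C'\|w_S\|_1$. Take $C_M=1+C'\|w_S\|_1$.

We used only that $D$ is bounded, that $w_S$ is positive and integrable, and that $1/w_S$ is bounded by a polynomial. The argument therefore applies to $\mathcal T$ and $w_T$ as well. ∎

*Proof of Theorem 2.* Write $f_i=f_{\beta_i,\gamma_i}$.

1. The bound $f_i\le Cw$ gives $\Sigma_i\preceq CW$. By Theorem 1, there is an $M$ such that $f_i\ge c_*\theta w/2$ when both $\|\boldsymbol\omega\|$ and $|\tau|$ exceed $M$. Elsewhere $f_i\ge0$. By Lemma 1,
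$$\Sigma_i\succeq\tfrac12c_*\theta\,(U-U_M)\otimes(V-V_M)\succeq cW .$$

2. The ratios $f_0/w$ and $f_1/w$ are bounded and have the same limit. Hence there is an $M=M(\varepsilon)$ such that, for all scales in $\Theta$,
$$|f_0-f_1|\le\big(\varepsilon+C\mathbf 1_{\{\|\boldsymbol\omega\|\le M\}}+C\mathbf 1_{\{|\tau|\le M\}}\big)w .$$
Applying $\Sigma[\cdot]$ gives $-G\preceq\Sigma_0-\Sigma_1\preceq G$, where
$$G=\varepsilon W+C(U_M\otimes V+U\otimes V_M)\preceq(1+2C)W .$$
By Lemma 1,
$$\operatorname{tr}(W^{-1}G)=\varepsilon N+Cm\operatorname{tr}(U^{-1}U_M)+Cn\operatorname{tr}(V^{-1}V_M)\le\varepsilon N+C_\varepsilon(n+m).$$

3. Point 1 gives $0<\ell_j\le C$. Choose a $\Sigma_1$-orthonormal basis $\boldsymbol u_1,\dots,\boldsymbol u_N$ with $\Sigma_0\boldsymbol u_j=\ell_j\Sigma_1\boldsymbol u_j$. Then $\sum_j\boldsymbol u_j\boldsymbol u_j^\top=\Sigma_1^{-1}$, and
$$\sum_j|\ell_j-1|=\sum_j|\boldsymbol u_j^\top(\Sigma_0-\Sigma_1)\boldsymbol u_j|\le\operatorname{tr}(\Sigma_1^{-1}G)\le C\operatorname{tr}(W^{-1}G).$$
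Divide by $N$, let $n,m\to\infty$, and then let $\varepsilon\to0$. ∎

**Remark 1.** The same proof works with a single factor. Let $g_0,g_1$ be spatial spectral densities such that $g_0/w_S$ and $g_1/w_S$ are bounded and have a common positive limit at infinity. Taking $W=U$ and $G=\varepsilon U+CU_M$ shows that the relative eigenvalues of their $n\times n$ covariance matrices satisfy $\sum_j|\ell_j-1|=o(n)$. The temporal version follows with $w_T$, $V$ and $m$. This remark is needed only for Point 2 of Theorem 4.

### C. Proof of Theorem 3

Enlarge $\Theta$ to contain $(\beta_0,\gamma_0)$ and $(\beta,\gamma)$. Apply Theorem 2 with $\theta=\theta_0$ and $(\beta_1,\gamma_1)=(\beta,\gamma)$. Then $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,\Sigma_0)$, and
$$Q_1:=\frac{\hat\theta_{nm}(\beta,\gamma)}{\theta_0}=\frac{\boldsymbol Z^\top\Sigma_1^{-1}\boldsymbol Z}N\overset{\mathcal D}=\frac1N\sum_{j=1}^N\ell_j\xi_j^2,$$
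where the $\xi_j$ are independent standard normal variables.

*Point 1.* By Theorem 2, $\mathbb EQ_1=N^{-1}\sum_j\ell_j\to1$. Since the weights $\ell_j$ are bounded,
$$\mathbb E(Q_1-\mathbb EQ_1)^4\le C(nm)^{-2}. \tag{C.1}$$
The right side is summable over all pairs $(n,m)$. Hence $\sum_{n,m}(Q_1-\mathbb EQ_1)^4$ is almost surely finite, and $Q_1\to1$ almost surely.

*Point 2.* The independent centered variables $\ell_j(\xi_j^2-1)$ have bounded fourth moments. Their variances sum to $2\sum_j\ell_j^2=2N+o(N)$, because $|\ell_j^2-1|\le C|\ell_j-1|$. Lyapunov's theorem gives $\sqrt N(Q_1-\mathbb EQ_1)\xrightarrow{\mathcal D}\mathcal N(0,2)$. Adding a deterministic sequence preserves this limit exactly when that sequence tends to zero, which is (4.1).

*Point 3.* Fix $\varepsilon\in(0,1]$ and the matrix $G$ of Theorem 2. Put $\boldsymbol x_i=\Sigma_i^{-1}\boldsymbol Z$, and
$$Q_0=\boldsymbol Z^\top\Sigma_0^{-1}\boldsymbol Z/N,\qquad Q_G=\boldsymbol x_0^\top G\boldsymbol x_0/N .$$
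Neither $Q_0$ nor $Q_G$ depends on $(\beta,\gamma)$.

We have $N(Q_1-Q_0)=\boldsymbol x_0^\top(\Sigma_0-\Sigma_1)\boldsymbol x_1$, and $G^{-1/2}(\Sigma_0-\Sigma_1)G^{-1/2}$ has operator norm at most one. Also, $G\preceq C\Sigma_1$ and $\Sigma_1^{-1}\preceq C\Sigma_0^{-1}$. The Cauchy–Schwarz inequality therefore gives, for all $(\beta,\gamma)\in\Theta$,
$$(Q_1-Q_0)^2\le Q_G\,\frac{\boldsymbol x_1^\top G\boldsymbol x_1}N\le CQ_GQ_0 .$$
By Point 1 at the true scales, $Q_0\to1$ almost surely. The chi-squared weights of $Q_G$ are the eigenvalues of $\Sigma_0^{-1}G$. They are bounded, so (C.1) applies to $Q_G$ as well. Moreover,
$$\mathbb EQ_G=\operatorname{tr}(\Sigma_0^{-1}G)/N\le C\varepsilon+o(1).$$
Thus $\limsup_{n,m}\sup_\Theta(Q_1-1)^2\le C\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎

### D. Proof of Theorem 4

In the notation of Theorem 2, $N\Delta_{01}=\sum_j(\ell_j-1)$ and $N\Delta_{10}=\sum_j(\ell_j^{-1}-1)$. Therefore
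$$S:=N(\Delta_{01}+\Delta_{10})=\sum_{j=1}^NJ(\ell_j).$$
This is twice the symmetrized Kullback–Leibler divergence between the two Gaussian laws. We bound it from below using only one time, and then only one site.

*One time.* Put $\rho=(\gamma_0/\gamma_1)^\delta$. Exchanging the models changes neither $S$ nor $J(\rho)$, so we may assume $\rho\ge1$. Let $\Sigma_i'$ be the $n\times n$ block of $\Sigma_i$ for time $t_1$, and let $\ell_1'\ge\dots\ge\ell_n'$ be the eigenvalues of $(\Sigma_1')^{-1}\Sigma_0'$.

The Courant–Fischer principle, applied to $\boldsymbol u^\top\Sigma_0\boldsymbol u/\boldsymbol u^\top\Sigma_1\boldsymbol u$, gives $\ell_j\ge\ell_j'$ for $j\le n$. The function $x\mapsto J(\max\{x,1\})$ is nonnegative, nondecreasing, 1-Lipschitz, and at most $J(x)$. Hence
$$S\ge nJ_\gamma-\sum_{j=1}^n|\ell_j'-\rho|. \tag{D.1}$$

*One site.* Put $\tilde\rho=(\beta_0/\beta_1)^{2\kappa+1}$, labeling the models in this step so that $\tilde\rho\ge1$. Let $\ell_j''$ be the relative eigenvalues of the $m\times m$ blocks for site $\boldsymbol s_1$. The same argument gives
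$$S\ge mJ_\beta-\sum_{j=1}^m|\ell_j''-\tilde\rho|. \tag{D.2}$$

*Point 1.* If $\beta_0=\beta_1$, the spatial margins $\sigma_i^2\varphi(r/\beta_i)$ are proportional, with ratio $\sigma_0^2/\sigma_1^2=\rho$. The sum in (D.1) then vanishes. If $\gamma_0=\gamma_1$, the temporal margins $\sigma_i^2h(t/\gamma_i)^\lambda$ have ratio $\tilde\rho$, and the sum in (D.2) vanishes. Divide by $N$.

*Point 2.* The spatial margin of model $i$ has spectral density $g_i=\sigma_i^2\beta_i^d\hat\varphi(\beta_i\|\boldsymbol\omega\|)$. By (F1) and (F2), $g_i/w_S$ is bounded and tends to $c_3\theta\gamma_i^\delta$, with $c_3>0$ independent of $i$. Remark 1, applied to $g_0$ and $\rho g_1$, shows that the sum in (D.1) is $o(n)$.

For the temporal margins, we use the beta integral
$$h(t)^\lambda=\frac1{B(\lambda,\nu+1)}\int_0^1y^{\lambda-1}(1-y)^\nu k(v_yt)\,\mathrm dy .$$
The spectral density $\tilde g$ of $h^\lambda$ is obtained by replacing $k(v_yt)$ with $v_y^{-1}\hat k(\tau/v_y)$. By (A.3) and the majorant (A.5), with $\lambda$ in place of $p$, the ratio $\tilde g/w_T$ is bounded and has a limit $c_4>0$.

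Model $i$ has temporal spectral density $\tilde g_i(\tau)=\sigma_i^2\gamma_i\tilde g(\gamma_i\tau)$. So $\tilde g_i/w_T$ is bounded and tends to $c_4\theta\beta_i^{2\kappa+1}$. Remark 1, applied to $\tilde g_0$ and $\tilde\rho\tilde g_1$, shows that the sum in (D.2) is $o(m)$.

Taking the geometric mean of (D.1) and (D.2) gives
$$S\ge\sqrt{nm}\,\big\{\sqrt{J_\beta J_\gamma}-o(1)\big\},$$
which is the stated bound. If (1.2) held for both choices of the true model, then (4.1) would force $\sqrt{nm}\,(\Delta_{01}+\Delta_{10})\to0$, a contradiction. ∎
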